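\documentclass{article}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bbn}{\bar{\bar{\boldsymbol{n}}}}

\title{A Short Proof of the Complexity Bound for Exact Inference
in Stratified Experiments with Binary Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Li, Spertus, and Stark
about exact confidence sets for the average treatment effect in stratified
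experiments with binary outcomes.
The theorem says that if the strata have sizes $n_1,\ldots,n_K$ and the first
$\ell$ are balanced, their algorithm inverts the stratified permutation test
after testing
$O(\sum_{k\le\ell}n_k\times\prod_{k\le\ell}n_k^2\times\prod_{k>\ell}n_k^3)$
potential outcome tables.
The proof works with individual subjects instead of solving equations among
cell counts.
It uses a one-line identity and one choice of subsets, and it gives the bound
with constant $1$ for every $K$.
It also shows that adding a stopping rule to the algorithm removes the factor
$\sum_{k\le\ell}n_k$ without changing the confidence set.
\end{abstract}

\section{Introduction}

In a stratified experiment with binary outcomes, $n$ subjects are divided into
$K$ strata, a fixed number in each stratum are chosen at random for treatment,
and every subject responds $0$ or $1$.
The randomization alone justifies finite-sample confidence sets for the average
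treatment effect (ATE).
This paper concerns the number of tests needed to compute them.

\subsection{Potential outcomes and permutation tests}

In the model of \citet{neyman1923} and \citet{rubin74}, each subject has two
fixed \emph{potential outcomes}, one under treatment and one under control, and
the experiment reveals one of them.
Each way of filling in the missing outcomes is a hypothesis that can be checked
by a permutation test.
The ATEs of the hypotheses that survive form a confidence set \citep{rigdon15}.
For a single \emph{balanced} stratum, one in which half the subjects are
treated, \citet{liDing16} compute that set with $O(n^2)$ tests and
\citet{aronow25} with $O(n\log n)$.

\subsection{Experiments with several strata}

\citet{rigdon15} and \citet{chiba17} describe exact methods for stratified
experiments.
\citet{lss25} (LSS, henceforth) show that balance reduces the cost of inverting
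the stratified permutation test (SPT); that is their Theorem~B.2.
Their proof writes the estimator in terms of the number of treated subjects of
each type and eliminates variables using the margins.
It then imports a compatibility criterion from \citet[Theorem~1]{liDing16},
recast as eight bounds on the total effect in each stratum.
We know of no other proof.
\citet{zhang26} and \citet{wilson26} cite the work of LSS and give much faster
methods for matched pairs, but do not treat strata of general size.

The contributions of this paper are as follows:
\begin{enumerate}[i.]
\item It proves the theorem of LSS without the elimination or the imported
criterion, and with an explicit constant.
\item It shows that a stopping rule improves the bound by a factor of the order
of the number of subjects in balanced strata.
\end{enumerate}
The algorithm, its grouping of tables, and the idea of constructing a table
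greedily are due to LSS.
Identity~\eqref{eq:identity} below is also known: it gives the error of the
Horvitz--Thompson estimator when every subject is treated with probability
$1/2$ \citep[Lemma~A1 of the arXiv version]{harshaw24}, and
\citet[Lemma~3.1]{zhang26} uses a distributional form of it for Bernoulli
designs.

\section{Notation}

We mostly follow LSS.
Stratum $k\in[K]:=\{1,\ldots,K\}$ has $n_k$ subjects, of whom $m_k$ are treated,
where $0<m_k<n_k$.
In particular, $n_k\ge2$.
An \emph{allocation} is a binary array $\bz=(z_{kj})$ with $\sum_j z_{kj}=m_k$
for every $k$.
The actual allocation $\bZ$ is uniform on the set $\cZ$ of all allocations.

Subject $j$ in stratum $k$ responds $y_{kj}(1)$ if treated and $y_{kj}(0)$ if
not.
The pair $(y_{kj}(1),y_{kj}(0))$ is the subject's \emph{type}, written $11$,
$10$, $01$, or $00$.
A \emph{potential outcome table} $\bv=(\bv_k)_{k=1}^K$ lists the numbers
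$\bv_k=(v_{k11},v_{k10},v_{k01},v_{k00})$ of subjects of each type in each
stratum.
The observed \emph{outcome table} $\bn$ lists the number $n_{kzw}$ of subjects
in stratum $k$ with assignment $z$ and response $w$.
The ATE and its estimate are
\[
\tau(\bv):=\frac1n\sum_{k=1}^K(v_{k10}-v_{k01}),
\qquad
\hat\tau(\bn):=\frac1n\sum_{k=1}^K n_k
\left(\frac{n_{k11}}{m_k}-\frac{n_{k01}}{n_k-m_k}\right).
\]

To apply an allocation to a table $\bv$, we use the \emph{canonical unpacking}
given by LSS, which lists the subjects of each stratum by type in the order
$11,10,01,00$.
Let $\bbn(\bv,\bz)$ be the outcome table that the allocation $\bz$ then
produces, and let
\[
e(\bv,\bz):=\hat\tau(\bbn(\bv,\bz))-\tau(\bv)
\]
be the resulting estimation error.
The table $\bv$ is \emph{compatible} with $\bn$ if $\bn=\bbn(\bv,\bz)$ for some
$\bz\in\cZ$.
Equivalently, by relabeling subjects within strata, $\bv$ arises from some way
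of filling in each subject's unobserved potential outcome.

\section{Inferences about the ATE Using SPT}
\label{sec:spt}

Draw $\bW_1,\ldots,\bW_R$ uniformly from $\cZ$, independently of each other and
of $\bZ$.
As in LSS, the same draws are used for every table.
The $P$-value of $\bv$ is
\begin{equation}\label{eq:p}
p(\bv,\bn):=
\frac{1+\#\{r\in[R]:|e(\bv,\bW_r)|\ge|\hat\tau(\bn)-\tau(\bv)|\}}{R+1},
\end{equation}
and the SPT confidence set at level $1-\alpha$ is
\[
S^*:=\{\tau(\bv):\bv\text{ is compatible with }\bn
\text{ and }p(\bv,\bn)>\alpha\}.
\]

For completeness, we recall the standard reason that $S^*$ has coverage at least
$1-\alpha$ \citep{dwass57}.
The true table $\bv$ is always compatible with $\bn$.
Label the subjects in its canonical order.
Then $T_0:=|\hat\tau(\bn)-\tau(\bv)|=|e(\bv,\bZ)|$ and
$T_r:=|e(\bv,\bW_r)|$, $r\in[R]$, are independent and identically distributed.
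Put $q_i:=\#\{0\le r\le R:T_r\ge T_i\}$.
At most $\alpha(R+1)$ indices $i$ satisfy $q_i\le\alpha(R+1)$, because for the
one with the smallest $T_i$, the number $q_i$ counts them all.
Since $p(\bv,\bn)=q_0/(R+1)$, symmetry gives
$\PP\{p(\bv,\bn)\le\alpha\}\le\alpha$.

\section{Bounding the Computational Cost of SPT}
\label{sec:main}

Suppose that $n_k=2m_k$ for $k\le\ell$, where $\ell\ge1$.
The other strata are arbitrary.
Define the \emph{profile} $\bu(\bv)$ of a table and its total effect $a(\bv)$ in
the first $\ell$ strata by
\[
\bu(\bv):=\big((v_{k11},v_{k00})_{k\in[K]},\,(v_{k10})_{k>\ell}\big),
\qquad
a(\bv):=\sum_{k\le\ell}(v_{k10}-v_{k01}).
\]
The profile determines $\bv_k$ for $k>\ell$.
Hence the pair $(\bu,a)$ determines the ATE, which we write $\tau(\bu,a)$.

\begin{lemma}\label{lem:error}
For every $\bz\in\cZ$, the error $e(\bv,\bz)$ depends on $\bv$ only through its
profile.
\end{lemma}

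\begin{proof}
A subject in a balanced stratum with assignment $z$ contributes
\begin{equation}\label{eq:identity}
2z\,y(1)-2(1-z)\,y(0)-[y(1)-y(0)]=(2z-1)\,[y(1)+y(0)]
\end{equation}
to $n\,e(\bv,\bz)$.
In canonical order, the sums $y(1)+y(0)$ in stratum $k$ are $v_{k11}$ twos, then
ones, then $v_{k00}$ zeros, so the profile determines them.
For $k>\ell$, the profile determines the whole stratum.
\end{proof}

Here is Algorithm~B.1 of LSS in this notation.

\begin{algorithm}\label{alg}
Input: an outcome table $\bn$ and a level $\alpha$.
Output: a set $S$.
\begin{enumerate}
\item Set $S\leftarrow\emptyset$.
\item For every array
$\bu=((u_{k11},u_{k00})_{k\in[K]},(u_{k10})_{k>\ell})$ of nonnegative integers
whose entries for each stratum $k$ sum to at most $n_k$, and for every integer
$a$ with $|a|\le M(\bu):=\sum_{k\le\ell}(n_k-u_{k11}-u_{k00})$:
\begin{enumerate}
\item Look for a table $\bv$ compatible with $\bn$ that has $\bu(\bv)=\bu$ and
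$a(\bv)=a$.
\item If there is one and $\tau(\bv)\notin S$, test it, and add $\tau(\bv)$ to
$S$ if $p(\bv,\bn)>\alpha$.
\end{enumerate}
\item Return $S$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[LSS, with an explicit constant]\label{thm:main}
Let
\[
N:=\sum_{k=1}^{\ell}n_k,
\qquad
U:=\prod_{k=1}^{\ell}n_k^2\times\prod_{k=\ell+1}^{K}n_k^3.
\]
For every $\bn$, $\alpha$, and $\bW_1,\ldots,\bW_R$, Algorithm~\ref{alg} returns
the SPT confidence set $S^*$ and tests at most $NU$ tables.
Step~2(a) can be carried out in $O(K)$ arithmetic operations, whatever the
stratum sizes.
\end{theorem}

The proof needs to know how much $v_{k10}$ can vary once $v_{k11}$ and $v_{k00}$
are fixed.
The answer carries the same information as the criterion of \citet{liDing16},
but in this form it can be read off directly.
Let $g_{kw}:=n_{k0w}+n_{k1w}$ be the number of subjects in stratum $k$ with
observed response $w$.

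\begin{lemma}\label{lem:fill}
Fix integers $u_{k11},u_{k00}\ge0$.
Among the ways of filling in stratum $k$ with $v_{k11}=u_{k11}$ and
$v_{k00}=u_{k00}$, the values of $v_{k10}$ are exactly the sums $h_{k0}+h_{k1}$
of integers satisfying
\begin{equation}\label{eq:interval}
\max\{0,\;n_{kww}-u_{kww}\}\le h_{kw}\le\min\{n_{kww},\;g_{kw}-u_{kww}\},
\quad w=0,1.
\end{equation}
\end{lemma}

\begin{proof}
To fill in the stratum is to choose which subjects are \emph{affected}, meaning
that $y(1)\ne y(0)$.
An unaffected subject with response $w$ has type $ww$, so we must choose
$g_{kw}-u_{kww}$ of the $g_{kw}$ subjects with response $w$.
A chosen subject has type $10$ exactly when its assignment equals its response,
which is so for $n_{kww}$ of the $g_{kw}$.
We can choose $h_{kw}$ of these, and $g_{kw}-u_{kww}-h_{kw}$ of the other
$g_{kw}-n_{kww}$, exactly when \eqref{eq:interval} holds.
\end{proof}

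\begin{proof}[Proof of Theorem~\ref{thm:main}]
${}$
\begin{enumerate}
\item \emph{The output is $S^*$.}\\
By Lemma~\ref{lem:error} and \eqref{eq:p}, tables with the same pair $(\bu,a)$
have the same ATE and the same $P$-value.
For each pair attained by a compatible table, the algorithm tests one such
table, unless its ATE is already in $S$.
So $S=S^*$.

\item \emph{There are at most $NU$ tests.}\\
We count the attained pairs.
Since $v_{kww}\le g_{kw}$ and $g_{k0}+g_{k1}=n_k$, the number of values of
$(v_{k11},v_{k00})$ is at most
$(g_{k1}+1)(g_{k0}+1)\le(n_k/2+1)^2\le n_k^2$.
Fix these values in every stratum.
The interval \eqref{eq:interval} has length at most
$\min\{u_{kww},g_{kw}-u_{kww}\}\le g_{kw}/2$.
Hence $v_{k10}$ takes at most $n_k/2+1\le n_k$ values, so at most $U$ profiles
are attained.
Likewise, for each profile, $\sum_{k\le\ell}v_{k10}=(a+M(\bu))/2$ takes at most
$N/2+1\le N$ values.

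\item \emph{Step~2(a) takes $O(K)$ operations.}\\
By Lemma~\ref{lem:fill}, the step asks for integers $h_{kw}$ in the intervals
\eqref{eq:interval} with
\begin{equation}\label{eq:targets}
\sum_{k\le\ell}(h_{k0}+h_{k1})=\frac{a+M(\bu)}{2},
\qquad
h_{k0}+h_{k1}=u_{k10}\quad(k>\ell).
\end{equation}
No unknown appears in two equations.
An equation is solvable exactly when its intervals are nonempty and its right
side is an integer between the sum of their left endpoints and the sum of their
right endpoints.
To solve it, start at the left endpoints and raise each unknown in turn by the
remaining shortfall or the length of its interval, whichever is smaller.
Then $v_{k10}=h_{k0}+h_{k1}$, together with $\bu$, specifies $\bv$.
\qedhere
\end{enumerate}
\end{proof}

\section{Extensions}

\subsection{Stopping at the first rejection}

Lemma~\ref{lem:error} does not involve $a$, so it also lets us compare tables
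that have the same profile but different ATEs.
The accounting below is in the spirit of the monotone search of
\citet[\S3]{liDing16}.

\begin{theorem}\label{thm:stop}
Modify Algorithm~\ref{alg} as follows: for each $\bu$, take the values of $a$ in
nondecreasing order of $|\hat\tau(\bn)-\tau(\bu,a)|$, and go to the next $\bu$
as soon as a table is rejected.
The modified algorithm returns $S^*$ and tests at most $U+n+1\le2U$ tables.
\end{theorem}

\begin{proof}
For fixed $\bu$, the numbers $|e(\bv,\bW_r)|$ in \eqref{eq:p} are fixed, so the
$P$-value is nonincreasing in the stated order.
Every table skipped after a rejection would therefore be rejected too, and the
output is still $S^*$.

There is at most one rejection for each attained profile, hence at most $U$ in
all.
Every other test adds a new point to $S$.
Given the data, each subject's effect is one of two consecutive integers, so $S$
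has at most $n+1$ points.
Finally, $n+1\le n^2\le\prod_k n_k^2\le U$, since every $n_k\ge2$.
\end{proof}

For $K=\ell=1$ this gives $O(n^2)$ tests, which is weaker than the bound of
\citet{aronow25}.
Its advantage is that it holds for any number of strata, including when some are
unbalanced.

\subsection{Full randomization and unbalanced designs}

Both theorems hold, with the same proofs, if \eqref{eq:p} is replaced by the
fraction of all $\bz\in\cZ$ with
$|e(\bv,\bz)|\ge|\hat\tau(\bn)-\tau(\bv)|$.
If no stratum is balanced, take $\ell=0$.
A profile is then a whole table, and part~2 of the proof of
Theorem~\ref{thm:main} gives at most $\prod_k n_k^3$ tests, the order stated by
LSS for that case.

\section{Conclusions}

In a balanced stratum, the estimation error does not distinguish subjects who
are helped by treatment from subjects who are harmed by it.
Once the numbers of unaffected subjects of each type are fixed, the data confine
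the number helped to an interval of integers.
These two facts prove the theorem of LSS, and the first shows that one rejection
per profile is enough.
The bounds remain exponential in $K$, so they do not make SPT practical for
experiments with many strata.

\appendix

\section{Additional Detail on Step 2(a)}

The proof in LSS decides whether step~2(a) has a solution by checking that $a$
lies between its smallest and largest possible values.
A parity check is also needed.
For example, take a single stratum of two subjects who both respond $1$, with
$u_{111}=1$ and $u_{100}=0$.
Then $a=-1$ and $a=1$ are attained, but $a=0$ is not.
In \eqref{eq:targets}, the parity check is the requirement that $(a+M(\bu))/2$
be an integer.
The statement of their theorem is unaffected.

\end{document}
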